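# Pseudo-random functions and uniform learnability with linearly many queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A distinguisher for a family of Boolean functions tells a random member of the family from a truly random function. A learner must output a good approximation of its oracle. Binnendyk showed that if distinguishers for small circuits can be constructed from samples, then small circuits have uniform learners. Those learners use polynomially many queries in the length of an entire truth table, however few queries the distinguishers make.

In this paper we make the overhead linear. Suppose that distinguishers with $t$-bit descriptions and $t$ adaptive queries can be constructed and run in time $T$, and have advantage $1/T$. We obtain a uniform learner with error $\gamma$ that runs in time $\mathrm{poly}(T)$ and makes $O(t/\gamma)$ non-adaptive queries. For constant $\gamma$, this bound is optimal among black-box reductions up to a constant factor. It follows that polynomial-time distinguishing and polynomial-time learning of circuits have the same query exponent.

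## 1 Introduction

We study how much information about a circuit an efficient algorithm needs in order to learn it, compared with how much it needs to notice that the circuit is not a random function.

In one direction the answer is easy. A learner gives a distinguisher with one extra query, which checks the hypothesis on a fresh point.

The other direction is known with large losses. Carmosino, Impagliazzo, Kabanets and Kolokolova [2] obtained learners from natural properties. Oliveira and Santhanam [3] combined this with the minmax theorem to obtain non-uniform learners from the absence of pseudorandom functions (PRFs). They left the uniform case open, and observed that a faster distinguisher does not make their learner faster. Binnendyk ([1], Theorem 9) obtained a uniform learner by assuming an algorithm that constructs distinguishers from samples. For distinguishers of $m$-input functions, its running time and query bound are polynomial in $2^m$.

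Our main result, Theorem 8, uses an assumption implied by that of [1]. It learns circuits of size $s$ on $n$ inputs to error $\gamma$ from distinguishers for circuits of size about $m+(s+n^2)/\gamma$. The learner runs in time polynomial in that of the attack, with no dependence on $2^m$. It makes **$O(t/\gamma)$ non-adaptive queries**, where $t$ bounds the description length and the number of queries of a distinguisher. This bound does not depend on the advantage, on the running time, or on the number of samples used to construct the distinguisher.

We also show that no constructing algorithm is needed when each family is broken by some uniform algorithm of its own. This gives an equivalence between distinguishing and learning that preserves the query exponent. A qualitative equivalence, for a weak notion of PRF generator, goes back to Köbler and Lindner [4]. Our contribution is the linear query bound, its optimality, and the resulting equality of exponents.

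The main tool is a leave-one-out theorem. The learner arranges $O(t/\gamma)$ values of the target in one table. We show that, for every such table, almost every entry can be computed from the others. The loss of the hybrid argument is then paid only in running time, because every repetition reuses the same table.

### 1.1 Organization of the paper

Section 2 fixes definitions and standard tools. Section 3 reviews the earlier reductions and locates their cost. Section 4 proves the leave-one-out theorem. Section 5 proves the main theorem, the equivalences and the lower bound. Two lemmas on hashing and extraction are proved in the appendix.

## 2 Basics - Definitions and standard tools

Logarithms are to base 2. We write $F_m$ for the uniform distribution over Boolean functions of $m$ inputs. When $L$ is a power of two, we identify $\mathbb Z_L$ with $\{0,1\}^{\log L}$ by binary notation.

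### 2.1 Circuits and learning

**Circuits:** $C_n[s]$ is the class of $n$-input functions computed by circuits over $\{\neg,\wedge,\vee\}$ with at most $s$ wires. Constant inputs are allowed.

**Learners:** An algorithm learns $C_n[s]$ to error $\gamma$ if, for every oracle $f\in C_n[s]$, with probability at least $2/3$ it outputs a circuit $h$ with $\Pr_\xi[h(\xi)\ne f(\xi)]\le\gamma$. Here $\xi$ is uniform, and we take $1/\gamma\geq 2$ to be an integer. The learner is *non-adaptive* if it chooses all its queries before seeing any answer.

### 2.2 Keyed families and attacks

**Keyed family:** This is a function $G:\{0,1\}^S\times\{0,1\}^m\to\{0,1\}$. We write $G_\kappa=G(\kappa,\cdot)$ and choose the key $\kappa$ uniformly. The family has *size $S$* if $G$ has a circuit with at most $S$ wires. Shorter keys are padded with unused bits.

**Attack:** Let $m\le S\le t\le T$. An *$(m,S,t,T)$-attack* is a pair $(W,B)$ of randomized oracle algorithms. Both receive the parameters and run in time $T$ with every oracle.

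- The constructor $W^G$ outputs a description $\sigma\in\{0,1\}^t$.
- The distinguisher $B^g(\sigma)$ makes at most $t$ adaptive queries to $g:\{0,1\}^m\to\{0,1\}$.
- For every $G$ of size $S$, with probability at least $1/T$ the output of $W^G$ satisfies $|\Delta(\sigma,G)|\ge1/T$, where
$$\Delta(\sigma,G)=\Pr_\kappa[B^{G_\kappa}(\sigma)=1]-\Pr_{g\sim F_m}[B^g(\sigma)=1].$$

Throughout, $\lambda=\lceil\log T\rceil$.

The assumption of [1] gives an attack. There, the constructor receives truth tables sampled from a distribution over $C_m[S]$, and returns a distinguishing circuit of some size $t'$. We simulate each sample by choosing a key and querying $G$ whenever a bit is read. The description $\sigma$ encodes the returned circuit, so $t=\max(S,O(t'\log t'))$ suffices.

**Test:** An *$(N,s_0)$-test*, for $N$ a power of two, is a randomized algorithm $R$ on $N$-bit strings. It accepts each truth table from $C_{\log N}[s_0]$ with probability at least $2/3$. It accepts a uniform string with probability at most $1/3$. This is a randomized form of a natural property [5].

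### 2.3 Established results

**Hybrid identity [6]:** For $\varphi:\{0,1\}^L\to[0,1]$, put
$$\delta_x(w_{<x})=\mathbb E_{w'}\big[(-1)^{w'_x}\varphi(w_{<x},w'_{\ge x})\big],$$
where $w'$ is uniform. Revealing the bits of $w$ one at a time gives
$$\varphi(w)-\mathbb E\varphi=\sum_{x=0}^{L-1}(-1)^{w_x}\delta_x(w_{<x}).\tag{1}$$

**Goldreich–Levin theorem [7]:** Given oracle access to $g:\mathbb F_2^k\to\mathbb F_2$, a randomized $\mathrm{poly}(k,1/\varepsilon)$-time algorithm outputs a list of at most $1/\varepsilon^2$ vectors. With probability at least $1/2$, the list contains every $y$ with $\Pr_r[g(r)=\langle r,y\rangle]\ge1/2+\varepsilon$.

**KL divergence:** If $v_1,\dots,v_k$ are independent under $P$, then the divergences between their laws under $\tilde P$ and under $P$ sum to at most $KL(\tilde P\|P)$. Also, for distributions $\mu,U$ and a function $\psi$ with values in $[0,1]$,
$$\mathbb E_\mu\psi+KL(\mu\|U)\ \ge\ -\log\mathbb E_U2^{-\psi}\ \ge\ \tfrac12\mathbb E_U\psi.\tag{2}$$
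The first inequality follows from Jensen's inequality. The second uses $2^{-\psi}\le1-\psi/2$.

### 2.4 Designs

We use the Nisan–Wigderson construction [8] with a random weak design in the sense of Raz, Reingold and Vadhan [9].

Let $L$ be a power of two and let $d\le2^b<2d$. An *$(L,d)$-design* $A$ consists of linear maps $A_1,\dots,A_d:\mathbb F_2^{\log L}\to\mathbb F_2^b$. A *seed* $z$ consists of tables $z_1,\dots,z_d:\mathbb F_2^b\to\{0,1\}$. Define
$$p_{A,z}(x)=\big(z_1(A_1x),\dots,z_d(A_dx)\big),\qquad I(x,x')=\{r:A_rx=A_rx'\}.$$
Let $\mathrm{cost}(A)=\sum_{x'\ne x}2^{|I(x,x')|}$. By linearity, this does not depend on $x$. For $\xi\in\{0,1\}^d$, let $z[x\leftarrow\xi]$ be the seed obtained by overwriting each $z_r(A_rx)$ with $\xi_r$.

**Lemma 1 - Properties of designs:**

1. For uniformly random $A$, $\mathbb E\,\mathrm{cost}(A)\le3L$.
2. Fix $A$ and $x$, and put $z'=z[x\leftarrow\xi]$. If $z,\xi$ are independent and uniform, then $z'$ is uniform. We always have $p_{A,z'}(x)=\xi$. For $x'\neq x$, the point $p_{A,z'}(x')$ agrees with $\xi$ on $I(x,x')$ and with $p_{A,z}(x')$ elsewhere.
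3. For fixed $A$, the map $(z,x)\mapsto p_{A,z}(x)$ has circuit size $O(d^2+d\log(2d)\log L)$.

**Proof:** For $x'\ne x$, the events $A_rx=A_rx'$ are independent and have probability $2^{-b}$. Hence $\mathbb E\,2^{|I(x,x')|}=(1+2^{-b})^d\le3$. Part 2 follows from the definitions. For part 3, each coordinate needs one linear map and one multiplexer on $2^b$ entries. ∎

## 3 Non-existence of PRF implies learnability: the earlier reductions

This section explains where the earlier proofs spend their queries. It is not used in our proofs.

The reductions in [1, 2, 3] first amplify the target $f$ to a function $\mathrm{Amp}(f)$. They then apply the Nisan–Wigderson generator to $\mathrm{Amp}(f)$, producing truth tables of length $N$. A test for these tables is assumed in [2]. It comes from the minmax theorem in [3], and from the uniform hardcore theorem of Vadhan and Zheng [10] in [1]. There are three sources of cost.

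- **The length of the table.** In [1, 3], $N=2^m$. Hashing the domain as in Levin [11] would shorten it, but the birthday bound then requires $N$ to be about $t^2$ divided by the advantage.
- **Training.** In [1], the samples given to the constructor are generated by querying $f$.
- **Reconstruction.** One attempt uses on the order of $N$ or more values of $\mathrm{Amp}(f)$. It is guaranteed to give a useful predictor only with probability about $1/N$. Each new attempt has a new seed and needs new queries, so the resulting bound is at least quadratic in $N$.

We remove the first two costs by building a test of length $O(t)$ that trains on its own input. We remove the third by reversing the order of the construction. The generator is applied to $f$ itself, and the hypothesis performs the amplification inside the resulting table.

## 4 Leave-one-out theorem

Let $N\ge512$ be a power of two. Let $\nu$ be the power of two with $\log N\le\nu<2\log N$, and put $M=N/\nu$. Fix a randomized algorithm $R$ that accepts a uniform $N$-bit string with probability at most $1/3$. Running times in this section count a call to $R$ as one step.

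### 4.1 Set up

A *table* $Y$ has $k$ rows $y_1,\dots,y_k:\mathbb Z_M\to\mathbb F_2$. For $v\in\mathbb Z_M^k$, write $Y(v)=(y_1(v_1),\dots,y_k(v_k))$. For an integer $i$, the vector $v+i$ is obtained by adding $i$ to every coordinate modulo $M$.

For $u\in\mathbb Z_M^k$ and $H\in\mathbb F_2^{\nu\times k}$, define
$$\mathrm{Mix}(Y,u,H)=\big(HY(u),\,HY(u+1),\dots,HY(u+M-1)\big)\in\mathbb F_2^N.$$
We call $Y$ *accepted* if, for every $u$ and $H$, $R$ accepts $\mathrm{Mix}(Y,u,H)$ with probability at least $2/3$.

### 4.2 Guessing one entry from every row

**Lemma 2 - Acceptance implies weak guessing:** There is a randomized $\mathrm{poly}(N,k)$-time algorithm $\mathrm{Guess}^Y(v)$ that reads none of the entries $y_j(v_j)$. For every accepted $Y$ and uniform $v$,
$$\Pr[\mathrm{Guess}^Y(v)=Y(v)]\ge N^{-6}.$$

**Proof:** Consider Yao's predictor for bit $\pi$ of a string $w$. It completes $w_{<\pi}$ with random bits and runs $R$. It outputs its random bit at position $\pi$ if $R$ accepts, and the opposite bit otherwise.

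Let $\varphi$ be the acceptance probability of $R$. The predictor is correct with probability $1/2+(-1)^{w_\pi}\delta_\pi(w_{<\pi})$. By (1), for $w=\mathrm{Mix}(Y,u,H)$ and uniform $\pi$, it is correct with probability at least $1/2+1/(3N)$.

Write $\pi=i\nu+o$ with $0\le i<M$ and $0\le o<\nu$, and put $u=v-i$. Number the rows of $H$ from $0$. Bit $\pi$ is $\langle H_o,Y(v)\rangle$. It is preceded by the blocks $HY(v-i),\dots,HY(v-1)$ and by the $o$ bits $\langle H_{o'},Y(v)\rangle$ with $o'<o$.

The algorithm is as follows.

1. Choose $\pi$, all rows of $H$ except $H_o$, and the coins of the predictor.
2. Choose $o$ random bits to stand for $\langle H_{o'},Y(v)\rangle$, $o'<o$.
3. Let $g(r)$ be the output of the predictor when $H_o=r$. Run the Goldreich–Levin algorithm on $g$ with $\varepsilon=1/(6N)$.
4. Output a random member of the list, or $0^k$ if it is empty.

It reads only entries $y_j(v_j-i')$ with $1\le i'\le M-1$.

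To bound its success probability, let $g^*$ be the function obtained when step 2 uses the correct bits. By averaging, with probability at least $1/(6N)$ over $v$ and step 1, $g^*$ agrees with $\langle\cdot,Y(v)\rangle$ on at least a $1/2+1/(6N)$ fraction of inputs. Given any such outcome, step 2 is correct with probability at least $2^{-\nu}\ge N^{-2}$. The last two steps then return $Y(v)$ with probability at least $1/(72N^2)$. The product is $1/(432N^5)\ge N^{-6}$. ∎

### 4.3 Predicting one entry from all the others

We now use the trust-halving rule of Impagliazzo and Wigderson [12]: the weight of a guess is halved for each visible mistake.

**Theorem 3 - Leave-one-out prediction:** There is a randomized $\mathrm{poly}(N,k)$-time algorithm $\mathrm{Pred}^Y(j,x)$ that never reads $y_j(x)$. For every accepted $Y$ and uniform $(j,x)\in[k]\times\mathbb Z_M$,
$$\Pr[\mathrm{Pred}^Y(j,x)\ne y_j(x)]\le\frac{26\log N}{k}.$$

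**Proof:** The algorithm performs up to $J=kN^6$ independent trials. In each trial:

1. Choose $v$ uniformly subject to $v_j=x$, and compute $\hat y=\mathrm{Guess}^Y(v)$.
2. Count the indices $l\ne j$ with $\hat y_l\ne y_l(v_l)$. If there are $e'$ of them, stop with probability $2^{-e'}$ and output $\hat y_j$.

If no trial stops, it outputs $0$. By Lemma 2, the entry $y_j(x)$ is never read. Let $\psi_j(x)$ be the error probability.

For the analysis, let $P$ be the distribution of $(v,\hat y)$ when $v$ is uniform. Let $e$ be the number of wrong coordinates of $\hat y$. By Lemma 2, $\zeta=\mathbb E_P2^{-e}\ge N^{-6}$. Let $\tilde P$ have density $2^{-e}/\zeta$ with respect to $P$. Then
$$KL(\tilde P\|P)+\mathbb E_{\tilde P}\,e=\log(1/\zeta)\le6\log N.\tag{3}$$

Define
$$\alpha_j(x)=\mathbb E_P[2^{-e}\mid v_j=x],\qquad\beta_j(x)=\mathbb E_P\big[2^{-e}\,\mathbf 1\{\hat y_j\ne y_j(x)\}\mid v_j=x\big].$$
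A trial stops with probability at least $\alpha_j(x)$. It stops with a wrong output with probability exactly $2\beta_j(x)$, since $e'=e-1$ in that case. Therefore
$$\psi_j(x)\le\frac{2\beta_j(x)}{\alpha_j(x)}+(1-\alpha_j(x))^J\le\frac{2\beta_j(x)+1/J}{\alpha_j(x)}.$$

The law of $v_j$ under $\tilde P$ is $\mu_j(x)=\alpha_j(x)/(M\zeta)$. Since $J\zeta\ge k$, we get
$$\mathbb E_{\mu_j}\psi_j\le2\tilde P[\hat y_j\ne y_j(v_j)]+1/k.$$
Let $U$ be uniform on $\mathbb Z_M$. Applying (2) to each row and then using (3),
$$\sum_j\mathbb E_U\psi_j\le2\sum_j\big(\mathbb E_{\mu_j}\psi_j+KL(\mu_j\|U)\big)\le4\,\mathbb E_{\tilde P}\,e+2+2KL(\tilde P\|P)\le26\log N.$$
Dividing by $k$ proves the theorem. ∎

## 5 Non-existence of PRF implies learnability: linearly many queries

### 5.1 An attack implies a test of linear length

Fix an $(m,S,t,T)$-attack with $S\ge c_1\lambda^5m$, where $c_1\ge512$ is a sufficiently large absolute constant. We will turn any string $Z$ of length $O(t)$ into a keyed family. If $Z$ has a small circuit, so does the family. If $Z$ is random, then with high probability the family fools all $2^t$ distinguishers.

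The construction adapts two known tools. The first is hashing with high independence in linear space, in the tradition of [13, 14]. The second is Trevisan's extractor [15], with weak designs [9] and the XOR code. Both lemmas are proved in the appendix.

**Lemma 4 - A short table simulates a random function:** There are a power of two $L=O(t)$ and functions $\Phi^w_\rho:\{0,1\}^m\to\{0,1\}$, indexed by $w\in\{0,1\}^L$ and a key $\rho$, with these properties.

1. For uniform $w$ and $\rho$, every $t$-query algorithm distinguishes $\Phi_\rho^w$ from $F_m$ with advantage at most $1/(4T)$.
2. The map $(\rho,a)\mapsto\Phi^w_\rho(a)$ has an explicit circuit of size $O(\lambda^3m+\lambda^4)$ that looks up $O(\lambda)$ bits of $w$. The length of $\rho$ obeys the same size bound.

Put $\theta=1/(4TL)$ and $k_0=\lceil\log(2/\theta^2)\rceil=O(\lambda)$. For a power of two $N$, put $d=k_0\log N$. Read $\xi\in\{0,1\}^d$ as $k_0$ addresses in a string $Z\in\{0,1\}^N$, and let $Z^\oplus(\xi)$ be the XOR of the addressed bits. For an $(L,d)$-design $A$ and seed $z$, define
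$$\mathrm{Ext}_{A,z}(Z)=\big(Z^\oplus(p_{A,z}(x))\big)_{x\in\mathbb Z_L}.$$

**Lemma 5 - Almost every string fools a given function:** There is a power of two $N$ with $t\le N=O(t)$ for which the following holds. If $\mathrm{cost}(A)\le60L$, then for every $\varphi:\{0,1\}^L\to[0,1]$,
$$\Pr_Z\Big[\big|\mathbb E_z\varphi(\mathrm{Ext}_{A,z}(Z))-\mathbb E\varphi\big|>\frac1{4T}\Big]\le\frac{2^{-t}}{20}.$$

**Theorem 6 - No PRF implies a short test:** There is an $(N,S/(c_1\lambda^2))$-test with $t\le N=O(t)$ that runs in time $\mathrm{poly}(T)$.

**Proof:** Define a keyed family by
$$G_{A,Z}((z,\rho),a)=\Phi_\rho^{\mathrm{Ext}_{A,z}(Z)}(a).$$
Its key has $O(\lambda^3m+\lambda^4)\le S$ bits. Given $A$ and $Z$, it can be evaluated in time $\mathrm{poly}(T)$. On input $Z$, the test does the following.

1. Choose $A$ uniformly.
2. Run $W^{G_{A,Z}}$ independently $3T$ times.
3. For each resulting $\sigma$, estimate $|\Delta(\sigma,G_{A,Z})|$ to within $1/(5T)$ by sampling. Use enough samples that all estimates are accurate with probability at least $19/20$.
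4. Accept if some estimate is at least $3/(4T)$.

Suppose $Z$ has a circuit of size $s_0\le S/(c_1\lambda^2)$. By Lemma 1, one bit of $\mathrm{Ext}_{A,z}(Z)$ can be computed from $z$ and its address in size $O(\lambda^4+\lambda s_0)$. Hence $G_{A,Z}$ has size $O(\lambda^3m+\lambda^5+\lambda^2s_0)\le S$. Except with probability $(1-1/T)^{3T}<1/20$, some $\sigma$ has advantage at least $1/T$. The test therefore accepts with probability at least $9/10$.

Now let $Z$ be uniform. By Lemma 1 and Markov's inequality, $\mathrm{cost}(A)\le60L$ except with probability $1/20$. Apply Lemma 5 to each of the $2^t$ functions
$$\varphi_\sigma(w)=\Pr_{\rho,B}[B^{\Phi^w_\rho}(\sigma)=1].$$
Together with Lemma 4, this shows that, except with a further probability $1/20$, every $\sigma$ satisfies $|\Delta(\sigma,G_{A,Z})|\le1/(2T)$. This covers whatever $W$ outputs, even if it has recovered all of $Z$. The test accepts with probability at most $3/20$. ∎

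### 5.2 A test implies a learner with linearly many queries

We pass from leave-one-out prediction to learning by an exchangeability argument, as in [16]. Here Lemma 1 supplies the exchangeability.

**Theorem 7 - Tests imply learners:** There is a constant $c_2$ with the following property. Let $R$ be an $(N,s_0)$-test, where $N\ge512$ and
$$c_2(\log N)^3\,\frac{s+n^2}{\gamma}\le s_0\le N.$$
Then $C_n[s]$ can be learned to error $\gamma$ with $O(N/\gamma)$ non-adaptive queries, in time polynomial in $N$ and the running time of $R$.

**Proof:** Take $\nu$ and $M$ from Section 4. Let $k$ be the least power of two with $k\ge156\log N/\gamma$. A sequence of $(M,n)$-designs $A^1,\dots,A^k$ and seeds $z^1,\dots,z^k$ defines a table by
$$y_j(x)=f(p_{A^j,z^j}(x)).$$

Every such table is accepted. Indeed, bit $i\nu+o$ of $\mathrm{Mix}(Y,u,H)$ is
$$\bigoplus_{j=1}^kH_{o,j}\wedge f\big(p_{A^j,z^j}(u_j+i)\big).$$
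Hardwire the designs, the seeds, $u$ and $H$. By Lemma 1 and $n\le N$, this function of $(i,o)$ has circuit size $O(k(s+n^2+n\log^2N))$. This is at most $s_0$ when $c_2$ is large enough.

The learner is as follows.

1. Choose all designs and seeds uniformly. Choose $(j^*,x^*)\in[k]\times\mathbb Z_M$ uniformly.
2. If $\mathrm{cost}(A^{j^*})>18M$, give up.
3. Query all entries in the rows $j\ne j^*$.
4. For each $x\ne x^*$, query $f$ at all points that agree with $p_{A^{j^*},z^{j^*}}(x)$ outside $I(x^*,x)$, where $I$ refers to $A^{j^*}$.
5. Choose and fix the coins of $\mathrm{Pred}$, including those of its calls to $R$. Output a circuit for
$$h(\xi)=\mathrm{Pred}^{Y^\xi}(j^*,x^*),$$
where $Y^\xi$ is the table obtained by replacing $z^{j^*}$ with $z^{j^*}[x^*\leftarrow\xi]$.

By Lemma 1, the stored answers supply every entry of $Y^\xi$ except entry $(j^*,x^*)$, which $\mathrm{Pred}$ never reads. Thus $h$ needs no oracle access to $f$, and it can be constructed in the stated time. The queries are non-adaptive, and their number is at most
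$$(k+17)M\le(k+17)N/\log N=O(N/\gamma).$$

It remains to bound the error. Ignore step 2 for the moment, and let $\xi$ be uniform. Conditioned on $(j^*,x^*)$ and on the designs, the modified seeds are uniform. So $Y^\xi$ is independent of $(j^*,x^*)$. This table is accepted, and its entry $(j^*,x^*)$ is $f(\xi)$. By Theorem 3, the expected error of $h$ is at most $26\log N/k\le\gamma/6$.

By Markov's inequality, the error exceeds $\gamma$ with probability at most $1/6$. Step 2 gives up with probability at most $1/6$. The learner succeeds with probability at least $2/3$. ∎

### 5.3 Uniform learners

**Theorem 8 - No PRF implies uniform learners with linearly many queries:** There is an absolute constant $c$ with the following property. Let $(W,B)$ be an $(m,S,t,T)$-attack, and suppose that
$$S\ge c\,\lambda^5\Big(m+\frac{s+n^2}{\gamma}\Big),\qquad\lambda=\lceil\log T\rceil.$$
Then a uniform algorithm, given these parameters, learns $C_n[s]$ to error $\gamma$ in time $\mathrm{poly}(T)$ with at most $ct/\gamma$ non-adaptive membership queries.

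**Proof:** Theorem 6 gives an $(N,s_0)$-test with $N=O(t)$ and $s_0=S/(c_1\lambda^2)\le N$. Since $\log N=O(\lambda)$, the condition of Theorem 7 holds for large enough $c$. Both constructions use only the parameters, random bits, and the algorithms $W$ and $B$. ∎

The hypothesis has size $\mathrm{poly}(T)$. We claim no improvement in hypothesis size over the bound stated in [1].

**Restricted classes:** The proof needs the attack to succeed only on the families $G_{A,Z}$ with $Z=\mathrm{Mix}(Y,u,H)$. Each is an XOR of terms $g_0\wedge f(g_1,\dots,g_n)$. The $g_i$ are computed by a constant number of layers of linear maps, additions, conjunctions and lookups in tables of size $\mathrm{poly}(n,\lambda)$. They are therefore in $AC^0[2]$.

So Theorem 8 also holds for $AC^0[2]$, $ACC^0$, $TC^0$ and formulas. There $S$ must exceed a fixed polynomial in $m,n,s,\lambda,1/\gamma$, and for bounded-depth classes the depth grows by an additive constant. We do not treat $AC^0[p]$ for odd $p$, where the learning conclusion of [1] already holds unconditionally [2].

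### 5.4 Uniform distinguishers imply an attack

For $e=1,2,\dots$, let $S(m)\le t_e(m)\le T_e(m)$ be time-constructible bounds, with $S(m)\ge m$ and with $t_e,T_e$ nondecreasing in $e$. An algorithm *breaks $G_m$ at level $e$* if, on input $1^m$, it has advantage at least $1/T_e(m)$, and uses at most $T_e(m)$ time and $t_e(m)$ queries with every oracle.

**Lemma 9 - The constructor can be removed:** Suppose that for every sequence $(G_m)$ of keyed families of size $S(m)$, some algorithm breaks $G_m$ at some fixed level for all large $m$. Then there are $e$ and a single pair $(W,B)$ that is an $(m,S(m),t_e(m),\mathrm{poly}(T_e(m)))$-attack for all large $m$.

**Proof:** Enumerate the randomized oracle machines. Call $m$ *bad for $e$* if some family of size $S(m)$ is broken at level $e$ by none of the first $e$ machines, each cut off at the level-$e$ bounds.

Suppose every $e$ has infinitely many bad lengths. Choose $m_1<m_2<\cdots$ with $m_e$ bad for $e$. Let $G_{m_e}$ be a witnessing family, and use constant families at the other lengths. Some machine breaks this sequence at a fixed level for all large $m$. For large $e$, this contradicts the choice of $G_{m_e}$.

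So some $e$ has only finitely many bad lengths. Let $W$ output a random index in $[e]$, and let $B$ run that machine with the level-$e$ cutoffs. ∎

Write $\tilde O(x)$ for $x\cdot\mathrm{polylog}(x)$.

**Corollary 10 - Distinguishing and learning have the same query exponent:** For every rational $\alpha\ge1$, the following are equivalent.

1. Every sequence of keyed families of size $m^2$ is distinguished from $F_m$, for all large $m$, by some uniform polynomial-time algorithm with $\tilde O(m^{2\alpha})$ queries and inverse-polynomial advantage. The algorithm and its hidden bounds may depend on the sequence.
2. A uniform polynomial-time algorithm learns $C_n[s]$ to error $1/10$ with $\tilde O(s^\alpha)$ queries, for all $s\ge n^2$.
3. A uniform $\mathrm{poly}(s/\gamma)$-time algorithm learns $C_n[s]$ to error $\gamma$ with $\tilde O((s/\gamma)^\alpha/\gamma)$ non-adaptive queries, for all $s\ge n^2$ and all $\gamma$.

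**Proof:** Assume (1). Apply Lemma 9 with $t_e=\lceil m^{2\alpha}\rceil\lceil\log 2m\rceil^e$ and $T_e=m^et_e$. The resulting attack has $\lambda=O(\log m)$. The condition of Theorem 8 is met by an $m$ with $m^2=\tilde O(s/\gamma)$. This gives (3), which implies (2).

Assume (2). Run the learner on the oracle with $n=m$ and $s=m^2$, enforcing its resource bounds. Accept if its hypothesis agrees with the oracle at a fresh uniform point. Every $G_\kappa$ is accepted with probability at least $\frac23\cdot\frac9{10}=\frac35$. A random function is accepted with probability at most $1/2+\mathrm{poly}(m)/2^m$. This gives (1). ∎

The same argument applies in the exponential regime of [1, 3].

**Corollary 11 - Uniform dichotomy without a constructor:** The following are equivalent.

1. Every sequence of polynomial-size keyed families is distinguished from $F_m$, for all large $m$, by some uniform algorithm with time $2^{O(m)}$ and advantage $2^{-O(m)}$.
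2. For all integers $k\geq1$ and rationals $\delta>0$, a uniform algorithm learns $C_n[n^k]$ to error $n^{-k}$ in time $2^{O(n^\delta)}$.

**Proof:** Assume (1), and choose an integer $K>6+(2k+2)/\delta$. Lemma 9 gives an attack on size $m^K$ with $T=2^{O(m)}$. Apply Theorem 8 with $m=\lceil n^\delta\rceil$. For the converse, take $\delta=1/2$ and check the hypothesis on a fresh point as above. ∎

### 5.5 Optimality of the query bound

The proof of Theorem 8 is black-box. It works for an arbitrary $f$, provided the attack succeeds on circuits of size $S$ with $f$-gates. We show that such a proof cannot use substantially fewer queries.

Let $t=2^m$. Let $\mathcal S(f)\subseteq\{0,1\}^t$ be the set of truth tables of $m$-input circuits of size $S$ with $f$-gates. Call a set $\mathcal B\supseteq\mathcal S(f)$ *valid for $f$* if it has density at most $1/2$. Reading the whole truth table and checking membership in $\mathcal B$ is then an attack with $t$ queries and advantage at least $1/2$.

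A *black-box learner* has oracles $f$ and $\mathcal B$. It makes at most $2^{t/8}$ calls to $\mathcal B$, and outputs a circuit with at most $2^{t/8}$ $\mathcal B$-gates and no $f$-gates. It must succeed for every $f$ and every valid $\mathcal B$. It is *oblivious* if its queries to $f$ depend only on its coins and the parameters, as ours do.

**Theorem 12 - Lower bound on queries:** There is a constant $c'>0$ such that the following holds for all large $t$. Suppose that $\gamma\le1/8$, $m\le S$, $S\log S\le c't$ and $t/\gamma^2\le2^n\le2^{t/16}$. Every black-box learner with error $\gamma$ makes at least $c't/(\gamma\log(1/\gamma))$ queries to $f$. Every oblivious one makes at least $c't/\gamma$.

**Proof:** Suppose the learner makes at most $Q$ queries, with $Q$ below the relevant bound.

Put each point of $\{0,1\}^n$ in a set $V$ independently with probability $8\gamma$. Let $f$ be uniformly random on $V$ and zero elsewhere. Let the side information $\omega$ be empty in the general case, and $V$ in the oblivious case. Define
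$$E_\omega=\{w:\Pr[w\in\mathcal S(f)\mid\omega]\ge2^{-t/2}\},\qquad\mathcal B=\mathcal S(f)\cup E_\omega.$$
Counting circuits gives $|\mathcal S(f)|\le2^{t/4}$ for small $c'$. Hence $|E_\omega|\le2^{3t/4}$, and $\mathcal B$ is valid.

Fix the coins of the learner. In the *ideal run*, both the learner and its hypothesis use $E_\omega$ in place of $\mathcal B$. Let $\tau$ be the sequence of answers from $f$ in this run.

In the general case, each new answer is $1$ with probability $4\gamma$, so $\tau$ has entropy $O(Q\gamma\log(1/\gamma))$. In the oblivious case, its entropy given $\omega$ is at most $8\gamma Q$. For small $c'$, the relevant quantity is at most $t/40$. By Markov's inequality, $\Pr[\tau\mid\omega]\ge2^{-t/4}$ with probability at least $9/10$.

Fix such a pair $(\omega,\tau)$. It determines every string submitted to $E_\omega$ by the learner, and by its hypothesis on all inputs. There are at most $(2^n+1)2^{t/8}$ such strings. Each one outside $E_\omega$ lies in $\mathcal S(f)$ with conditional probability at most $2^{-t/4}$. So the real and ideal hypotheses compute the same function, except with total probability $1/10+2\cdot2^{-t/16}$.

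Finally, $\gamma2^n\ge t/\gamma\ge Q$. By a Chernoff bound, with probability $1-o(1)$ we have $|V|\ge7\gamma2^n$, so at least $6\gamma2^n$ points of $V$ are unqueried in the ideal run. Given $V$ and $\tau$, their labels are independent fair bits. The ideal hypothesis therefore has error greater than $\gamma$ with probability $1-o(1)$. The real learner succeeds with probability at most $1/10+o(1)$, a contradiction. ∎

## 6 Appendix

### 6.1 Proof of Lemma 4

Put $r=2\lambda+4$. Our assumption on $S$ gives $12\le r\le t$. Choose powers of two $K$ and $\ell$ with
$$6t/r\le K<12t/r,\qquad2r\le\ell<4r.$$
Set $L=K\ell<48t$, and view $w$ as $K$ vectors $w_0,\dots,w_{K-1}\in\mathbb F_2^\ell$. Note that $K2^{-r}\le1/(16T)$.

Let $D=r\lambda+\lambda+4$. The key $\rho$ consists of linear maps $\eta_i:\mathbb F_2^m\to\mathbb F_2^{\log\ell}$ and tables $\tau_i:\mathbb F_2^{\log\ell}\to\mathbb F_2^{\log K+\ell}$, for $i\in[D]$. Define
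$$(\mathrm{bucket}(a),\mathrm{vec}(a))=\bigoplus_{i=1}^D\tau_i(\eta_i(a)),\qquad\Phi^w_\rho(a)=\langle\mathrm{vec}(a),w_{\mathrm{bucket}(a)}\rangle.$$
Since $D=O(\lambda^2)$ and $\ell=O(\lambda)$, part 2 follows.

For part 1, first fix a set $X$ of at most $t$ inputs. We bound three failure probabilities.

- **Limited independence.** Let $a\in J\subseteq X$ with $|J|\le r$. With probability at most $2^{-D}$, every $\eta_i$ maps $a$ to the same cell as another member of $J$. There are at most $t^r$ pairs $(a,J)$. So, except with probability $1/(16T)$, each member of each such $J$ has a cell used by no other member. Fix maps $\eta_i$ with this property. Over the choice of the tables, the pairs $(\mathrm{bucket}(a),\mathrm{vec}(a))$ for $a\in X$ are then uniform and $r$-wise independent.
- **Crowded buckets.** Some bucket receives $r$ points with probability at most $K\binom trK^{-r}\le K2^{-r}\le1/(16T)$.
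- **Linear dependence.** The probability that a nonempty set of fewer than $r$ points lies in one bucket and has vectors summing to zero is at most
$$K2^{-\ell}\sum_j\binom tjK^{-j}\le K2^{-2r}\exp(r/6)\le K2^{-r}\le\frac1{16T}.$$

Outside these events, the values $\Phi^w_\rho(a)$ for $a\in X$ are linearly independent forms in $w$. They are therefore independent fair bits.

Now fix the coins of a $t$-query algorithm, and view it as a decision tree with no repeated query on a path. A leaf at depth $q$ has a fixed query set. A random function reaches it with probability $2^{-q}$. By the bounds above, $\Phi_\rho^w$ reaches it with probability at least $(1-1/(4T))2^{-q}$. The two distributions on leaves have statistical distance at most $1/(4T)$. ∎

### 6.2 Proof of Lemma 5

Write $\chi_Z(\xi)=(-1)^{Z^\oplus(\xi)}$. Suppose the deviation for $Z$ exceeds $1/(4T)$. By (1), applied to $w=\mathrm{Ext}_{A,z}(Z)$, there is a position $x$ with
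$$\big|\mathbb E_z[(-1)^{w_x}\delta_x(w_{<x})]\big|\ge\theta.$$

Replace $z$ by $z[x\leftarrow\xi]$, and fix $z$ by averaging. By Lemma 1, $(-1)^{w_x}=\chi_Z(\xi)$, and each earlier bit $w_{x'}$ depends only on the coordinates of $\xi$ in $I(x,x')$. The truth tables of these dependencies have total length at most $60L$. Thus
$$|\mathbb E_\xi[\chi_Z(\xi)g(\xi)]|\ge\theta\tag{4}$$
for some $g$ in a collection of at most $L2^{60L}$ functions with values in $[-1,1]$. The collection depends only on $\varphi$ and $A$.

Fix one such $g$. Put $\mathrm{cor}(Z,Z')=\mathbb E_i(-1)^{Z_i+Z'_i}$, so that $\mathbb E[\chi_Z\chi_{Z'}]=\mathrm{cor}(Z,Z')^{k_0}$. Among the strings satisfying (4), take a maximal set $Z^1,\dots,Z^J$ whose pairwise correlations are at most $1/2$ in absolute value. For suitable signs, the Cauchy–Schwarz inequality gives
$$J^2\theta^2\le\mathbb E\Big[\Big(\sum_{i=1}^J\pm\chi_{Z^i}\Big)^2\Big]\le J+J^22^{-k_0}\le J+J^2\theta^2/2.$$
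So $J\le2/\theta^2$.

By maximality, every $Z$ satisfying (4) has $|\mathrm{cor}(Z,Z^i)|>1/2$ for some $i$. For each $i$, Hoeffding's inequality bounds the probability of this by $2\exp(-N/8)$. The probability in the lemma is therefore at most
$$L\,2^{60L}\cdot4\theta^{-2}\exp(-N/8).$$
We have $L=O(t)$ and $\log(1/\theta)=O(\lambda)=O(t)$. So this is at most $2^{-t}/20$ when $N$ is the least power of two above a sufficiently large constant multiple of $t$. ∎
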